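# A SHORT COUPLING PROOF OF THE ASYMPTOTIC DISTRIBUTION OF HIGH DIMENSIONAL LOGISTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When ridge-regularized logistic regression is trained on a two-class Gaussian mixture whose dimension $p$ is comparable to the sample size $n$, its weight vector is close to an explicit Gaussian vector. We give a short, self-contained proof of this theorem of Mai, Liao and Couillet. The Gaussian vector is drawn first. The training set is then built around it by $O(\log n)$ rank-one replacements, each of which preserves the law of the data exactly, so that the vector nearly cancels the gradient of the objective. The proof uses no leave-one-out expansion, deterministic equivalent, Gaussian comparison theorem or state evolution theorem. It includes existence and uniqueness for the fixed-point equations, and yields almost sure convergence and an error of order $\log n/\sqrt n$ in every moment.

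***Index Terms*—** Logistic regression, high dimensional statistics, Gaussian mixture, coupling, martingale.

## 1. INTRODUCTION

An estimator with about as many parameters as observations does not settle on a deterministic limit. Its bias and fluctuations can nevertheless often be described by a few scalar equations, as was found for robust regression in [1, 2] and for the logistic model in [3]. For Gaussian mixtures with correlated features, Mai, Liao and Couillet [4, Theorem 1] stated that the whole regularized logistic estimator is close, in Euclidean norm, to a Gaussian vector whose law is fixed by three scalars.

Several routes lead to results of this kind, and each rests on a substantial technical step. The sketch in [4] combines a leave-one-out expansion with random matrix theory. It is developed in [5] for general losses, assuming also a bounded inverse covariance. A second route goes through the convex Gaussian min-max theorem [6, 7, 8]. A third runs approximate message passing (AMP) on the data [9] and relies on state evolution for non-separable functions [10]. Recently, a Hamilton–Jacobi interpolation was used in [11] to identify the mean and prediction variance for non-Gaussian data; that paper also proves that its fixed-point system is well posed. These methods cover many models that we do not consider.

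This article shows that the theorem of [4] needs much less. We start from the claimed Gaussian vector and construct a correctly distributed training set for which it is almost the minimizer. The verification consists of one scalar contraction and a few inner products between explicit functions of independent Gaussian vectors.

Several ingredients come from the AMP literature. Locating a minimizer through an approximate stationary point is the strategy of [12, 2]. Exposing a Gaussian matrix along adaptively chosen directions is Bolthausen's conditioning technique [13], which Lu [14] turned into a way of generating the matrix. Our scalar recursion is the analogue of the overlap recursions of [13, 2], and orthogonal martingale increments are central to incremental AMP [15]. The closest work is that of Reeves [16], who couples an iterative algorithm to a Gaussian comparison process, using directions obtained from that process by Gram–Schmidt orthogonalization. The step that we believe to be new is to take as directions the *martingale increments of the limiting solution itself*. There is then no algorithm to follow, nothing to orthogonalize and no Gram matrix to invert.

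Section 2 gives the model and the textbook facts that we use. Section 3 states the theorem and explains the idea, and Section 4 contains the complete proof.

## 2. PRELIMINARIES

The training pairs $(\mathbf x_i,y_i)$, $i=1,\dots,n$, are independent, with $y_i=\pm1$ and $\mathbf x_i\sim\mathcal N(y_i\boldsymbol\mu,\mathbf C)$ given $y_i$. The vectors $\tilde{\mathbf x}_i=y_i\mathbf x_i$ are thus i.i.d. $\mathcal N(\boldsymbol\mu,\mathbf C)$. We take them as the rows of $\mathbf X\in\mathbb R^{n\times p}$. The covariance $\mathbf C$ is nonzero but may be singular, and $n\ge2$. The asymptotic regime is that of [4].

**Assumption 1** (Growth rate)**.** *The ratio $p/n$ tends to some $c>0$ as $n\to\infty$, while $\|\boldsymbol\mu\|$ and the operator norm $\|\mathbf C\|$ stay bounded.*

Let $M$ be a common bound on $p/n$, $\|\boldsymbol\mu\|$ and $\|\mathbf C\|$. As in [4, Lemma 1], on which the theorem there is based, we fix $\lambda>0$. (For $\lambda=0$, Assumption 1 does not ensure that a minimizer exists.) The classifier $\boldsymbol\beta$ minimizes

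$$L(\boldsymbol\alpha)=\frac1n\sum_{i=1}^n\rho(\boldsymbol\alpha^{\mathsf T}\tilde{\mathbf x}_i)+\frac\lambda2\|\boldsymbol\alpha\|^2,\qquad \rho(t)=\ln(1+e^{-t}).\tag{1}$$

Put $\psi(t)=-\rho'(t)=1/(1+e^t)$, so that $0<\psi<1$ and $-\frac14\le\psi'<0$. Scalar functions act on vectors entrywise. Since $L$ is $\lambda$-strongly convex, every $\boldsymbol\alpha\in\mathbb R^p$ satisfies

$$\lambda\|\boldsymbol\alpha-\boldsymbol\beta\|\le\|\nabla L(\boldsymbol\alpha)\|=\Big\|\lambda\boldsymbol\alpha-\frac1n\mathbf X^{\mathsf T}\psi(\mathbf X\boldsymbol\alpha)\Big\|.\tag{2}$$

For $\kappa\ge0$, let $\mathrm{prox}_\kappa(t)$ minimize $z\mapsto\kappa\rho(z)+\frac12(z-t)^2$, and let $g_\kappa(t)=\psi(\mathrm{prox}_\kappa(t))$. The minimizer solves $z=t+\kappa\psi(z)$. By the implicit function theorem, $g_\kappa(t)$ is smooth in $(\kappa,t)$, with

$$g_\kappa(t)=\psi\big(t+\kappa g_\kappa(t)\big),\qquad 0<-g_\kappa'(t)=\frac{-\psi'(t+\kappa g_\kappa(t))}{1-\kappa\psi'(t+\kappa g_\kappa(t))}\le\frac1{4+\kappa}.\tag{3}$$

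We call a vector or matrix of any size *standard* if its entries are i.i.d. $\mathcal N(0,1/n)$. Apart from Brouwer's fixed-point theorem, we import only three facts.

- **(G1)** If $r\sim\mathcal N(m,\sigma^2)$ and $\phi$ is smooth with bounded derivative, then $\mathbb E[(r-m)\phi(r)]=\sigma^2\mathbb E[\phi'(r)]$ (integration by parts) and $\operatorname{Var}\phi(r)\le\sigma^2\mathbb E[\phi'(r)^2]$ (Poincaré inequality [17, Theorem 3.20]).
- **(G2)** If $\mathbf z$ is standard and $\phi$ is real-valued and $\ell$-Lipschitz, then $P(|\phi(\mathbf z)-\mathbb E\phi(\mathbf z)|>t)\le2e^{-nt^2/(2\ell^2)}$ for all $t>0$ [17, Theorem 5.6].
- **(G3)** If $\mathbf G\in\mathbb R^{n\times p}$ is standard, then $P\big(\|\mathbf G\|>c_0(1+\sqrt{p/n}+t)\big)\le2e^{-nt^2}$ for all $t>0$, where $c_0$ is an absolute constant [18, Theorem 4.4.5].

For a random scalar, vector or matrix, $\mathbf x=O_*(\varepsilon)$ means that $(\mathbb E\|\mathbf x\|^q)^{1/q}\le D_q\varepsilon$ for every $q\ge1$, with $D_q$ depending only on $q,\lambda,M$. Constants in $O(\cdot)$ depend only on $\lambda,M$. Such bounds add by Minkowski's inequality and multiply by Hölder's inequality, with no independence needed. By (G3), a standard $n\times p$ matrix is $O_*(1)$. We write

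$$\mathbf x\simeq\mathbf y\ \text{ if }\ \mathbf x-\mathbf y=O_*(1/\sqrt n),\qquad\mathbf x\approx\mathbf y\ \text{ if }\ \mathbf x-\mathbf y=O_*(\log n/\sqrt n).$$

**Lemma 1.** *(a) Let the vectors $\mathbf x,\mathbf y$ be $O(1)$-Lipschitz functions of a standard vector, with $\mathbb E\|\mathbf x\|^2+\mathbb E\|\mathbf y\|^2=O(1)$. Then $\|\mathbf x\|\simeq(\mathbb E\|\mathbf x\|^2)^{1/2}$, so that $\mathbf x=O_*(1)$, and $\mathbf x^{\mathsf T}\mathbf y\simeq\mathbb E[\mathbf x^{\mathsf T}\mathbf y]$.*

*(b) Let the matrix $\mathbf G$ and the vector $\mathbf z$ be standard and independent, and let $\mathbf f$ be a fixed unit vector, all of compatible sizes. Then $\mathbf G(\mathbf I-\mathbf f\mathbf f^{\mathsf T})+\mathbf z\mathbf f^{\mathsf T}$ is standard.*

*Proof.* (a) By (G2), $\|\mathbf x\|\simeq\mathbb E\|\mathbf x\|$. Moreover,
$$0\le(\mathbb E\|\mathbf x\|^2)^{1/2}-\mathbb E\|\mathbf x\|\le(\operatorname{Var}\|\mathbf x\|)^{1/2}=O(1/\sqrt n),$$
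which gives the first claim. Squaring it gives $\|\mathbf x\|^2\simeq\mathbb E\|\mathbf x\|^2$. Apply this to $\mathbf x\pm\mathbf y$ and subtract.

(b) The rows are independent centered Gaussian vectors with covariance $\frac1n(\mathbf I-\mathbf f\mathbf f^{\mathsf T})+\frac1n\mathbf f\mathbf f^{\mathsf T}=\frac1n\mathbf I$. ∎

## 3. THEORETICAL ANALYSIS

### 3.1. Main results

To a triple $(\eta,\gamma,\tau)$ of nonnegative numbers, associate $\mathbf R=(\lambda\mathbf I_p+\tau\mathbf C)^{-1}$ and

$$m=\eta\,\boldsymbol\mu^{\mathsf T}\mathbf R\boldsymbol\mu,\qquad\sigma^2=\eta^2\boldsymbol\mu^{\mathsf T}\mathbf R\mathbf C\mathbf R\boldsymbol\mu+\frac\gamma n\operatorname{tr}\big[(\mathbf R\mathbf C)^2\big],\qquad\kappa=\frac1n\operatorname{tr}(\mathbf R\mathbf C).\tag{4}$$

With $r\sim\mathcal N(m,\sigma^2)$, the fixed-point equations are

$$\eta=\mathbb E[g_\kappa(r)],\qquad\gamma=\mathbb E[g_\kappa^2(r)],\qquad\tau=\mathbb E[g_\kappa(r)(m-r)]/\sigma^2.\tag{5}$$

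By (G1), the last equation says that $\tau=-\mathbb E[g_\kappa'(r)]$. In [4, Lemma 1], the equation for $\kappa$ is written with $-\mathbb E[g'_\kappa(r)]$, expanded as in (3), in place of $\tau$. So (4)–(5) is exactly the system of [4].

**Theorem 1** (Distribution of $\boldsymbol\beta$)**.** *For each $n$ and $p$, the system (4)–(5) has a unique solution $(\eta,\gamma,\tau)\in(0,\infty)^3$. Under Assumption 1, one can define jointly with the data a vector $\bar{\boldsymbol\beta}$ such that*

$$(\lambda\mathbf I_p+\tau\mathbf C)\bar{\boldsymbol\beta}\sim\mathcal N(\eta\boldsymbol\mu,\gamma\mathbf C/n)\qquad\text{and}\qquad\|\boldsymbol\beta-\bar{\boldsymbol\beta}\|=O_*\Big(\frac{\log n}{\sqrt n}\Big).$$

*In particular, $\|\boldsymbol\beta-\bar{\boldsymbol\beta}\|\to0$ almost surely and in $L^q$ for every finite $q$.*

This is [4, Theorem 1], with a rate added. Neither the spectrum of $\mathbf C$ nor the triple $(\eta,\gamma,\tau)$ has to converge. The misclassification rate follows.

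**Corollary 1** (Test performance)**.** *Suppose in addition that $\liminf\sigma>0$, and let $Q$ be the tail function of $\mathcal N(0,1)$. For a new pair $(\mathbf x,y)$ independent of the training set,*

$$P(y\boldsymbol\beta^{\mathsf T}\mathbf x<0\mid\mathbf X)-Q(m/\sigma)\to0\quad\text{almost surely.}$$

### 3.2. Interpretation

Take any solution of (4)–(5), and let $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\gamma\mathbf I_p/n)$ and $\boldsymbol\zeta\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n/n)$ be independent. Define

$$\bar{\boldsymbol\beta}=\mathbf R(\eta\boldsymbol\mu+\mathbf C^{1/2}\boldsymbol\xi),\qquad\mathbf v=\mathbf C^{1/2}\bar{\boldsymbol\beta},\qquad\mathbf r=m\mathbf 1_n+\sqrt n\,\boldsymbol\zeta,\qquad\mathbf u=\frac{g_\kappa(\mathbf r)}{\sqrt n}.\tag{6}$$

The vector $\bar{\boldsymbol\beta}$ has the law required in Theorem 1, and $\mathbf u$ is the candidate for $\psi(\mathbf X\boldsymbol\beta)/\sqrt n$. For any standard $\mathbf G\in\mathbb R^{n\times p}$, the matrix

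$$\mathbf X=\mathbf 1_n\boldsymbol\mu^{\mathsf T}+\sqrt n\,\mathbf G\mathbf C^{1/2}\tag{7}$$

has the law of the data. A direct substitution, carried out in Section 4, shows that $\nabla L(\bar{\boldsymbol\beta})\approx\mathbf 0$ as soon as

$$\mathbf G\mathbf v\approx\boldsymbol\zeta+\kappa\mathbf u,\qquad\mathbf G^{\mathsf T}\mathbf u\approx\boldsymbol\xi-\tau\mathbf v.\tag{8}$$

Lemma 1(b) lets us prescribe the image of one direction under a standard matrix. We would like to send $\mathbf v$ to $\boldsymbol\zeta$ and, on the other side, $\mathbf u$ to $\boldsymbol\xi$. This is circular, because $\mathbf v$ depends on $\boldsymbol\xi$ and $\mathbf u$ depends on $\boldsymbol\zeta$. We break the circle by revealing $\boldsymbol\xi$ and $\boldsymbol\zeta$ in alternating pieces, and sending each newly known piece of $\mathbf u$ or $\mathbf v$ to the next piece of noise. The terms $\kappa\mathbf u$ and $-\tau\mathbf v$ in (8) then arise from the correlation of $\mathbf v$ with $\boldsymbol\xi$ and of $\mathbf u$ with $\boldsymbol\zeta$.

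This removes the main technical step of each earlier route.

- Leave-one-out arguments must control a resolvent whose weights depend on the data, and then show that a $p$-dimensional sum of dependent terms is nearly Gaussian. Here $\boldsymbol\beta$ enters only through (2), and $\bar{\boldsymbol\beta}$ is Gaussian by definition.
- Comparison and interpolation arguments first determine optimal values, and must then recover the optimizer from them. Here no optimal value is computed.
- AMP arguments must track the law of iterates that depend on the matrix. Even the direct bounds of [16] involve the condition number of a covariance across iterations and a factor exponential in their number. Here all directions are defined before the matrix, and errors pass only through orthogonal projections, so they simply add.

The construction also works for *any* solution of (4)–(5), so uniqueness comes out as a consequence and needs no separate analysis of the system.

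## 4. TECHNICAL APPROACH

We begin with existence. Using (4), consider the map

$$(\eta,\gamma,\tau)\mapsto\big(\mathbb E[g_\kappa(r)],\ \mathbb E[g^2_\kappa(r)],\ -\mathbb E[g'_\kappa(r)]\big)$$

on $[0,1]^3$. It takes values in $(0,1)^3$ by (3), and it is continuous by dominated convergence. Brouwer's theorem gives a fixed point. At that point $\sigma>0$, because $\gamma>0$ and $\mathbf C\ne\mathbf 0$. By (G1), it solves (5).

From now on, fix any solution. It lies in $(0,1)^3$, and $\|\mathbf R\|\le1/\lambda$, so $m,\sigma,\kappa=O(1)$. Set

$$\mathbf A=\mathbf R\mathbf C,\qquad\mathbf w=\eta\mathbf C^{1/2}\mathbf R\boldsymbol\mu,\qquad\omega=\tfrac1n\operatorname{tr}\mathbf A^2.$$

The matrix $\mathbf A$ is symmetric, with $\|\mathbf A\|=O(1)$ and $\mathbf 0\preceq\tau\mathbf A\preceq\mathbf I_p$. Together with (4) and (6), this gives

$$\mathbf v=\mathbf w+\mathbf A\boldsymbol\xi,\qquad\sigma^2=\|\mathbf w\|^2+\omega\gamma,\qquad\tau\omega\le\kappa.\tag{9}$$

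**Lemma 2** (Coupling)**.** *The pair $(\boldsymbol\xi,\boldsymbol\zeta)$ and a standard matrix $\mathbf G\in\mathbb R^{n\times p}$ can be defined on one probability space so that (8) holds.*

*Proof.* **Step 1: the sizes of the pieces.** Let $B$ be a Brownian motion with $\operatorname{Var}B_s=s$, and let $r=m+B_{\sigma^2}$. For $0\le s\le\sigma^2$, put

$$\Gamma(s)=\mathbb E\big[\mathbb E[g_\kappa(r)\mid B_s]^2\big].$$

This is the second moment of a martingale, so it is nondecreasing, and $\Gamma(\sigma^2)=\gamma$. The Poincaré inequality, applied given $B_s$, and then (3) yield

$$\gamma-\Gamma(s)=\mathbb E\big[\operatorname{Var}(g_\kappa(r)\mid B_s)\big]\le(\sigma^2-s)\,\mathbb E[g_\kappa'(r)^2]\le\frac{\tau}{4+\kappa}(\sigma^2-s).\tag{10}$$

Starting from $s_0=t_0=0$, define

$$t_k=\Gamma(s_{k-1}),\qquad s_k=\|\mathbf w\|^2+\omega t_k.$$

The function $s\mapsto\|\mathbf w\|^2+\omega\Gamma(s)$ is nondecreasing and maps $[0,\sigma^2]$ into itself. Both sequences are therefore nondecreasing, with $s_k\le\sigma^2$ and $t_k\le\gamma$. By (9) and (10),

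$$\sigma^2-s_k=\omega(\gamma-t_k)\le\frac\kappa{4+\kappa}(\sigma^2-s_{k-1}).$$

Since $\kappa,\sigma=O(1)$, this contraction and (10) provide a positive integer $K=O(\log n)$ with $\sigma^2-s_K\le1/n$ and $\gamma-t_K\le1/n$. Define nonnegative numbers $a_k,b_k$ by

$$a_k^2=t_k-t_{k-1},\quad b_k^2=s_k-s_{k-1}\quad(1\le k\le K),\qquad a_{K+1}^2=\gamma-t_K,\quad b_{K+1}^2=\sigma^2-s_K.$$

**Step 2: the pieces.** Take independent standard vectors $\boldsymbol\xi_k\in\mathbb R^p$ and $\boldsymbol\zeta_k\in\mathbb R^n$ for $1\le k\le K+1$. Since $\sum a_k^2=\gamma$ and $\sum b_k^2=\sigma^2$, we may take

$$\boldsymbol\xi=\sum_ka_k\boldsymbol\xi_k,\qquad\boldsymbol\zeta=\sum_kb_k\boldsymbol\zeta_k$$

in (6). Define the martingale increments $\mathbf u_k,\mathbf v_k$, for $1\le k\le K$, by

$$\mathbf u_1+\dots+\mathbf u_k=\mathbb E[\mathbf u\mid\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_{k-1}],\qquad\mathbf v_1+\dots+\mathbf v_k=\mathbb E[\mathbf v\mid\boldsymbol\xi_1,\dots,\boldsymbol\xi_k].\tag{11}$$

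Thus, if the noise is revealed in the order $\boldsymbol\xi_1,\boldsymbol\zeta_1,\boldsymbol\xi_2,\boldsymbol\zeta_2,\dots$, then $\mathbf u_k$ is known before $\boldsymbol\xi_k$, and $\mathbf v_k$ is known before $\boldsymbol\zeta_k$. Let $\mathbf e_k=\mathbf u_k/\|\mathbf u_k\|$ and $\mathbf f_k=\mathbf v_k/\|\mathbf v_k\|$, taking a fixed unit vector if the denominator vanishes. For $0\le k\le K$, a superscript marks what remains after $k$ pieces:

$$\mathbf u^{(k)}=\mathbf u-\sum_{j\le k}\mathbf u_j,\quad\mathbf v^{(k)}=\mathbf v-\sum_{j\le k}\mathbf v_j,\quad\boldsymbol\xi^{(k)}=\sum_{j>k}a_j\boldsymbol\xi_j,\quad\boldsymbol\zeta^{(k)}=\sum_{j>k}b_j\boldsymbol\zeta_j.$$

As functions of the whole family $(\boldsymbol\xi_j,\boldsymbol\zeta_j)_j$, the vectors $\boldsymbol\xi^{(k)}$ and $\boldsymbol\zeta^{(k)}$ are Lipschitz with constants $\sqrt\gamma$ and $\sigma$, by Cauchy–Schwarz. Hence $\mathbf u$ and $\mathbf v$ are $O(1)$-Lipschitz. Integrating out some variables does not increase a Lipschitz constant, so the same holds for the vectors in (11) and their differences. Lemma 1(a) therefore applies to all increments and remainders, with constants independent of $k$ and $K$.

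The entries of $\sqrt n\sum_{j<k}b_j\boldsymbol\zeta_j$ have variance $s_{k-1}$, so the first vector in (11) has mean squared norm $\Gamma(s_{k-1})=t_k$. The second equals $\mathbf w+\mathbf A\sum_{j\le k}a_j\boldsymbol\xi_j$ and has mean squared norm $\|\mathbf w\|^2+\omega t_k=s_k$. Martingale increments are orthogonal in $L^2$, so

$$\mathbb E\|\mathbf u_k\|^2=a_k^2,\quad\mathbb E\|\mathbf v_k\|^2=b_k^2,\quad\mathbb E\|\mathbf u^{(K)}\|^2=a_{K+1}^2\le\tfrac1n,\quad\mathbb E\|\mathbf v^{(K)}\|^2=b_{K+1}^2\le\tfrac1n.$$

By Lemma 1(a), for $1\le k\le K$,

$$\mathbf u_k\simeq a_k\mathbf e_k,\qquad\mathbf v_k\simeq b_k\mathbf f_k,\qquad\mathbf u^{(K)},\ \mathbf v^{(K)},\ \boldsymbol\xi^{(K)},\ \boldsymbol\zeta^{(K)}\simeq\mathbf 0.\tag{12}$$

Given $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_{k-1}$, the vector $\mathbf e_k$ is fixed, while $\mathbf u^{(k)}$ and $\boldsymbol\zeta^{(k-1)}$ are centered. Given $\boldsymbol\xi_1,\dots,\boldsymbol\xi_k$, the vector $\mathbf f_k$ is fixed, while $\mathbf v^{(k)}$ and $\boldsymbol\xi^{(k)}$ are centered. Applying (G2) conditionally, we obtain

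$$\mathbf e_k^{\mathsf T}\mathbf u^{(k)},\quad\mathbf e_k^{\mathsf T}\boldsymbol\zeta^{(k-1)},\quad\mathbf f_k^{\mathsf T}\mathbf v^{(k)},\quad\mathbf f_k^{\mathsf T}\boldsymbol\xi^{(k)}\ \simeq\ 0.\tag{13}$$

Finally, $\mathbf v-\mathbf v^{(k-1)}$ is independent of $\boldsymbol\xi_k$, and $\mathbf u-\mathbf u^{(k)}$ is independent of $\boldsymbol\zeta_k$. Lemma 1(a) and integration by parts in each coordinate give

$$\begin{aligned}\boldsymbol\xi_k^{\mathsf T}\mathbf v^{(k-1)}&\simeq\mathbb E[\boldsymbol\xi_k^{\mathsf T}\mathbf v]=\tfrac{a_k}n\operatorname{tr}\mathbf A=\kappa a_k,\\ \boldsymbol\zeta_k^{\mathsf T}\mathbf u^{(k)}&\simeq\mathbb E[\boldsymbol\zeta_k^{\mathsf T}\mathbf u]=b_k\mathbb E[g_\kappa'(r)]=-\tau b_k.\end{aligned}\tag{14}$$

**Step 3: the matrix.** Let $\mathbf P_k=\mathbf I_n-\mathbf e_k\mathbf e_k^{\mathsf T}$ and $\mathbf Q_k=\mathbf I_p-\mathbf f_k\mathbf f_k^{\mathsf T}$. Draw a standard $\mathbf G_K\in\mathbb R^{n\times p}$ independently of everything above. For $k=K,\dots,1$, set

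$$\mathbf H_k=\mathbf G_k\mathbf Q_k+\boldsymbol\zeta_k\mathbf f_k^{\mathsf T},\qquad\mathbf G_{k-1}=\mathbf P_k\mathbf H_k+\mathbf e_k\boldsymbol\xi_k^{\mathsf T}.\tag{15}$$

We claim that $\mathbf G_k$ is standard and independent of $(\boldsymbol\xi_j,\boldsymbol\zeta_j)_{j\le k}$. This holds for $k=K$. Suppose that it holds for some $k\ge1$.

Given $(\boldsymbol\xi_j,\boldsymbol\zeta_j)_{j<k}$ and $\boldsymbol\xi_k$, the vector $\mathbf f_k$ is fixed, and $\mathbf G_k,\boldsymbol\zeta_k$ are independent and standard. By Lemma 1(b), $\mathbf H_k$ is conditionally standard. It is therefore standard and independent of the conditioning variables.

Now condition only on $(\boldsymbol\xi_j,\boldsymbol\zeta_j)_{j<k}$. Then $\mathbf e_k$ is fixed, and $\mathbf H_k,\boldsymbol\xi_k$ are independent and standard. Lemma 1(b), applied to $\mathbf H_k^{\mathsf T}$, proves the claim for $k-1$. In particular, $\mathbf G=\mathbf G_0$ is exactly standard, and all $\mathbf G_k,\mathbf H_k$ are $O_*(1)$.

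**Step 4: the errors.** Consider the residuals

$$\mathbf d_k=\mathbf G_k\mathbf v^{(k)}-\boldsymbol\zeta^{(k)}-\kappa\mathbf u^{(k)},\qquad\mathbf d_k'=\mathbf G_k^{\mathsf T}\mathbf u^{(k)}-\boldsymbol\xi^{(k)}+\tau\mathbf v^{(k)}.$$

By (12), $\mathbf d_K,\mathbf d'_K\simeq\mathbf 0$. Our goal (8) is $\mathbf d_0,\mathbf d_0'\approx\mathbf 0$. Since $\mathbf v^{(k-1)}=\mathbf v_k+\mathbf v^{(k)}$ and $\mathbf u^{(k-1)}=\mathbf u_k+\mathbf u^{(k)}$, estimates (12) and (13) give

$$\mathbf Q_k\mathbf v^{(k-1)}\simeq\mathbf v^{(k)},\quad\mathbf f_k^{\mathsf T}\mathbf v^{(k-1)}\simeq b_k,\qquad\mathbf P_k\mathbf u^{(k-1)}\simeq\mathbf u^{(k)},\quad\mathbf e_k^{\mathsf T}\mathbf u^{(k-1)}\simeq a_k.$$

Insert these in (15). Use (13) to drop the remaining projections, and (12) and (14) to evaluate the remaining rank-one terms. For the first residual,

$$\begin{aligned}\mathbf H_k\mathbf v^{(k-1)}&\simeq\mathbf G_k\mathbf v^{(k)}+b_k\boldsymbol\zeta_k=\mathbf d_k+\boldsymbol\zeta^{(k-1)}+\kappa\mathbf u^{(k)},\\ \mathbf G_{k-1}\mathbf v^{(k-1)}&\simeq\mathbf P_k\mathbf d_k+\boldsymbol\zeta^{(k-1)}+\kappa\mathbf u^{(k)}+\kappa a_k\mathbf e_k\simeq\mathbf P_k\mathbf d_k+\boldsymbol\zeta^{(k-1)}+\kappa\mathbf u^{(k-1)}.\end{aligned}$$

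For the second,

$$\begin{aligned}\mathbf H_k^{\mathsf T}\mathbf u^{(k)}&\simeq\mathbf Q_k\big(\mathbf d'_k+\boldsymbol\xi^{(k)}-\tau\mathbf v^{(k)}\big)-\tau b_k\mathbf f_k\simeq\mathbf Q_k\mathbf d_k'+\boldsymbol\xi^{(k)}-\tau\mathbf v^{(k-1)},\\ \mathbf G_{k-1}^{\mathsf T}\mathbf u^{(k-1)}&\simeq\mathbf H_k^{\mathsf T}\mathbf u^{(k)}+a_k\boldsymbol\xi_k\simeq\mathbf Q_k\mathbf d_k'+\boldsymbol\xi^{(k-1)}-\tau\mathbf v^{(k-1)}.\end{aligned}$$

In other words, $\mathbf d_{k-1}\simeq\mathbf P_k\mathbf d_k$ and $\mathbf d'_{k-1}\simeq\mathbf Q_k\mathbf d'_k$, uniformly in $k$. Projections do not increase norms, so

$$\|\mathbf d_0\|\le\|\mathbf d_K\|+\sum_{k=1}^K\|\mathbf d_{k-1}-\mathbf P_k\mathbf d_k\|=O_*(K/\sqrt n),$$

and likewise for $\mathbf d_0'$. Since $K=O(\log n)$, this proves (8). ∎

*Proof of Theorem 1.* Take $\mathbf G$ from Lemma 2 and define $\mathbf X$ by (7), so that $\mathbf X/\sqrt n=O_*(1)$. Lemma 1(a) gives

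$$\boldsymbol\mu^{\mathsf T}\bar{\boldsymbol\beta}\simeq m,\qquad\|\mathbf v\|\simeq\sigma,\qquad\mathbf 1_n^{\mathsf T}\mathbf u/\sqrt n\simeq\eta,\qquad\|\mathbf u\|^2\simeq\gamma.\tag{16}$$

By the first relation in (8),

$$\frac{\mathbf X\bar{\boldsymbol\beta}}{\sqrt n}=(\boldsymbol\mu^{\mathsf T}\bar{\boldsymbol\beta})\frac{\mathbf 1_n}{\sqrt n}+\mathbf G\mathbf v\approx\frac{\mathbf r+\kappa g_\kappa(\mathbf r)}{\sqrt n}.$$

Since $\psi$ is Lipschitz, the identity in (3) gives $\psi(\mathbf X\bar{\boldsymbol\beta})/\sqrt n\approx\mathbf u$. By the second relation in (8) and the definition of $\bar{\boldsymbol\beta}$,

$$\frac1n\mathbf X^{\mathsf T}\psi(\mathbf X\bar{\boldsymbol\beta})\approx\frac{\mathbf 1_n^{\mathsf T}\mathbf u}{\sqrt n}\,\boldsymbol\mu+\mathbf C^{1/2}\mathbf G^{\mathsf T}\mathbf u\approx\eta\boldsymbol\mu+\mathbf C^{1/2}\boldsymbol\xi-\tau\mathbf C\bar{\boldsymbol\beta}=\lambda\bar{\boldsymbol\beta}.$$

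Inequality (2) now yields $\boldsymbol\beta\approx\bar{\boldsymbol\beta}$, which is the stated bound. If the data are given in advance, draw $\bar{\boldsymbol\beta}$ from its conditional law given $\mathbf X$ under this coupling. The bound $\mathbb E\|\boldsymbol\beta-\bar{\boldsymbol\beta}\|^4=O(n^{-2}\log^4n)$ is summable in $n$. The convergence is therefore almost sure, whatever the dependence between different sample sizes.

It remains to prove uniqueness. From $\boldsymbol\beta\approx\bar{\boldsymbol\beta}$ we get $\psi(\mathbf X\boldsymbol\beta)/\sqrt n\approx\mathbf u$, so (16) implies

$$\boldsymbol\mu^{\mathsf T}\boldsymbol\beta\approx m,\qquad\|\mathbf C^{1/2}\boldsymbol\beta\|\approx\sigma,\qquad\tfrac1n\mathbf 1_n^{\mathsf T}\psi(\mathbf X\boldsymbol\beta)\approx\eta,\qquad\tfrac1n\|\psi(\mathbf X\boldsymbol\beta)\|^2\approx\gamma.\tag{17}$$

This holds for every solution, while the laws of the left-hand sides do not depend on the solution chosen. Fix $(n,p,\boldsymbol\mu,\mathbf C)$. For an integer $N\ge1$, consider the model with $Nn$ samples in dimension $Np$, mean $N^{-1/2}\mathbf 1_N\otimes\boldsymbol\mu$ and covariance $\mathbf I_N\otimes\mathbf C$. It has the same system (4)–(5) and the same bound $M$. Take expectations in (17) for this model and let $N\to\infty$. Any two solutions must then share $m,\sigma,\eta$ and $\gamma$. For fixed $\eta,\gamma>0$, the expression for $\sigma^2$ in (4) is strictly decreasing in $\tau$, as one sees by diagonalizing $\mathbf C\ne\mathbf 0$. The two solutions therefore share $\tau$ as well. ∎

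*Proof of Corollary 1.* Given $\mathbf X$, the score $y\boldsymbol\beta^{\mathsf T}\mathbf x$ is Gaussian with mean $\boldsymbol\mu^{\mathsf T}\boldsymbol\beta$ and standard deviation $\|\mathbf C^{1/2}\boldsymbol\beta\|$. By (17) and summability of fourth moments, these differ from $m$ and $\sigma$ by terms that tend to zero almost surely. The claim follows because $m$ is bounded, $\liminf\sigma>0$ and $Q$ is Lipschitz. ∎
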